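\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\diag}{diag}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{kor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Exact Student and Fisher laws for free samples]{Exact Student and Fisher Laws for Free Samples without Moment Assumptions}
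\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $n$ free self-adjoint random variables whose common distribution has no atom of mass at least $1-1/n$, centered at the Student location functional of that distribution. We prove that the symmetrized singular values of the self-normalized sum $S_nV_n^{-1}$ follow exactly the Kesten--McKay law, and that those of Student's statistic follow exactly the free $t$-law with $n-1$ degrees of freedom. No moment, symmetry, or domain of attraction condition is needed. Under a similar rank condition, Hotelling's statistic is distribution-free as well, and so are the $F$-statistics of balanced designs, which require no centering. For suitably centered summands with different distributions, again subject to a condition on atoms, we obtain the sharp inequality $S_n^2\le 4V_n^2$ and a moment-free Berry--Esseen bound for the singular values. For fixed $n$, we transfer the Kesten--McKay law to independent Haar rotations of a large Hermitian matrix with no eigenvalue of too high multiplicity.
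\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$, $n\ge2$, be free self-adjoint, possibly unbounded, random variables. For $\theta\in\RR$, put
\begin{align}\label{def}
S_n:=\sum_{i=1}^n(X_i-\theta),\qquad V_n^2:=\sum_{i=1}^n(X_i-\theta)^2,\qquad Z_n:=S_nV_n^{-1}.
\end{align}
Suppose that the $X_i$ have a common distribution $\mu$ without very heavy atoms. The purpose of this paper is to show that, for the right choice of $\theta$, the distribution of $|Z_n|$ does not depend on $\mu$. This is an identity for each $n$, and it extends to the balanced analysis of variance.

\subsection{Student's statistic in classical probability theory}

For classical independent identically distributed random variables, Student's statistic is an increasing function of the self-normalized sum $S_n/V_n$. If the sample is normal with mean $\theta$, it has the $t$-distribution with $n-1$ degrees of freedom. Hotelling's statistic and Fisher's variance ratio have exact distributions under normality as well.

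Away from normality, these distributions depend on the law of the sample, and only inequalities and limit theorems remain. Efron \cite{Efron} bounded the moments of $S_n/V_n$ for symmetric samples. Gin\'e, G\"otze, and Mason \cite{GGM} proved that $S_n/V_n$ is asymptotically standard normal exactly when the summands are centered and attracted to the normal law. Bentkus and G\"otze \cite{BG} obtained the rate $n^{-1/2}$ under a third moment. Heavy tails lead to other limits, found by Logan, Mallows, Rice, and Shepp \cite{LMRS}. By the classification of Chistyakov and G\"otze \cite{CG04}, there is in general no limit at all.

\subsection{Student's statistic in free probability theory -- Main results}

Free self-normalized sums were introduced by Neufeld \cite{Neufeld} in the self-adjoint form $U_n:=V_n^{-1/2}S_nV_n^{-1/2}$. For identically distributed summands with mean $\theta=0$, she proved convergence to Wigner's semicircle law $\omega$ in the Kolmogorov distance $\Delta$. The rate is $n^{-1/2}\log n$ for bounded summands and $n^{-1/4}$ under a fourth moment. Berry--Esseen bounds for deterministically normalized free sums also rely on moments; see \cite{CG08,MS}.

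The exact results known to us imitate the normal theory. Yoshida \cite{Yoshida} defined free $t$- and $F$-laws through quotients of free Poisson elements. Ejsmont, Hasebe, and H\k{e}\'cka-J\k{e}draszczyk \cite[Proposition 4.1]{EHH} described the self-normalized quadratic forms of a \emph{semicircular} sample as compressions of scalar matrices by a free projection. The classical proof of Student's theorem cannot go further, since freeness of the sample mean and the sample variance characterizes the semicircle law \cite[Corollary 3.8]{BB}.

It turns out that the conclusion of Student's theorem does not need this freeness. Two choices matter: we normalize on one side, as in \eqref{def}, and we replace the mean by a different location parameter. For a random variable $Z$, let $\widetilde\mu_Z$ denote the symmetric probability measure on $\RR$ whose image under $x\mapsto|x|$ is the distribution of $|Z|$. The Kesten--McKay law of unit variance and the free $t$-law \cite[Definition 3.7]{Yoshida} are given by
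\begin{align*}
\kappa_n(dx):=\frac{\sqrt{(4(1-1/n)-x^2)_+}}{2\pi(1-x^2/n)}\,dx,\qquad
t_k(dx):=\frac{\sqrt{(4-(1-1/k)^2x^2)_+}}{2\pi(1+x^2/k)}\,dx.
\end{align*}
Here $t_1$ is the Cauchy law.

\begin{theorem}\label{thm:student}
Let $X_1,\dots,X_n$, $n\ge2$, be free self-adjoint random variables with a common distribution $\mu$ that has no atom of mass $\ge1-1/n$. There is a unique pair $(\theta,w)\in\RR\times(0,\infty)$ satisfying
\begin{align}\label{center}
\int\frac{x-\theta}{(x-\theta)^2+w}\,\mu(dx)=0,\qquad \int\frac{(x-\theta)^2}{(x-\theta)^2+w}\,\mu(dx)=\frac1n.
\end{align}
Use this $\theta$ in \eqref{def}, and set $\bar X:=\frac1n\sum_iX_i$ and $D_n^2:=\frac1{n-1}\sum_i(X_i-\bar X)^2$. Then $V_n$ and $D_n$ are invertible as affiliated operators, and $Z_n$ and Student's statistic $T_n:=\sqrt n\,(\bar X-\theta)D_n^{-1}$ satisfy
\begin{align*}
\widetilde\mu_{Z_n}=\kappa_n,\qquad \widetilde\mu_{T_n}=t_{n-1}.
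\end{align*}
\end{theorem}

The equations \eqref{center} are the likelihood equations for fitting a classical $t$-distribution with $n-1$ degrees of freedom to $\mu$; see Kent and Tyler \cite{KT}. We therefore call $\theta$ the \emph{Student location functional} of $\mu$. It vanishes for symmetric $\mu$, but in general it depends on $n$. The bound $1-1/n$ cannot be increased, because a heavier atom gives $D_n$ a kernel. For every $\mu$ other than a point mass, the theorem applies to all large $n$ and yields $\widetilde\mu_{Z_n}\Rightarrow\omega$. In this self-normalized central limit theorem, the domain of attraction consists of all non-degenerate laws.

Theorem \ref{thm:student} is a consequence of a freeness property, which we state for multivariate samples. Let $X$ be a row of $p$ random variables, not necessarily self-adjoint, over a tracial $W^*$-probability space $(\A,\varphi)$. We apply $\varphi$ to matrices entrywise, write $\rk$ for the trace of the range projection, and define
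\begin{align*}
\rho(X):=\inf\big\{\rk(Xu-c):\ u\in\CC^p\setminus\{0\},\ c\in\CC\big\}.
\end{align*}
For a single self-adjoint variable with distribution $\mu$, we have $\rho(X)=1-\max_x\mu(\{x\})$. The multivariate form of \eqref{center} asks for a row $\theta\in\CC^p$ and a positive definite $W\in M_p(\CC)$ such that
\begin{align}\label{centerp}
\begin{gathered}
\varphi\big((X-\theta)\Gamma\big)=0,\qquad \varphi(\Gamma)=\Big(1-\frac1n\Big)W^{-1},\\
\text{where }\ \Gamma:=\big(W+(X-\theta)^*(X-\theta)\big)^{-1}.
\end{gathered}
\end{align}
Call a unital $*$-subalgebra $\mathcal B\subset M_n(\CC)$ \emph{balanced} if each of its elements has constant diagonal. Examples are the circulant matrices and the algebra spanned by the projections of a one-way layout with equal group sizes.

\begin{theorem}\label{thm:hat}
Let $X_1,\dots,X_n$ be free copies of a row $X$ of $p$ random variables with $\rho(X)>p/n$. Then \eqref{centerp} has a solution. For any solution, let $\bX$ be the $n\times p$ matrix with rows $X_i-\theta$. Then $V_n^2:=\bX^*\bX$ is invertible as an affiliated operator, and the projection
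\begin{align*}
P:=\bX V_n^{-2}\bX^*\in M_n(\A)
\end{align*}
has normalized trace $p/n$ and is free from every balanced algebra $\mathcal B\subset M_n(\CC)$.

Conversely, if a unital $*$-subalgebra $\mathcal B\subset M_n(\CC)$ is not balanced, then the joint distribution of $P$ and $\mathcal B$ depends on $X$, already for $p=1$.
\end{theorem}

Below, $\one\in\CC^n$ denotes the column of ones.

\begin{kor}\label{cor:anova}
Under the assumptions of Theorem \ref{thm:hat}, the following hold.
\begin{enumerate}[(i)]
\item With $S_n:=\sum_i(X_i-\theta)$, the Hotelling-type statistic $S_nV_n^{-2}S_n^*$ is distributed as a sum of $n$ free projections of trace $p/n$.
\item Let $Q_1,Q_2\in M_n(\CC)$ be projections with constant diagonals and ranks $k_1\ge1$, $k_2\ge p$, such that $Q_1Q_2=0$ and $Q_1\one=Q_2\one=0$. Put $H_j:=\sum_{a,b}(Q_j)_{ab}X_a^*X_b$. Then $H_2$ is invertible as an affiliated operator, and $H_2^{-1/2}H_1H_2^{-1/2}$ is distributed as $\Pi_2^{-1/2}\Pi_1\Pi_2^{-1/2}$. Here $\Pi_1,\Pi_2$ are freely independent free Poisson elements with rates $k_1/p$, $k_2/p$ and jump size one.
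\end{enumerate}
\end{kor}

Up to scaling, the law in (ii) is the free $F$-law of \cite{Yoshida}, which goes back to Wachter \cite{Wachter}. The parameter $\theta$ does not occur in (ii). For instance, the squared modulus of the two-sample Student statistic for two groups of size $n/2\ge2$ has one and the same distribution for all $\mu$ admitted in Theorem \ref{thm:student}.

We continue with summands that are not identically distributed. Here the moments in the usual Lyapunov fractions are replaced by the \emph{leverages} $\ell_i$ of the summands.

\begin{theorem}\label{thm:nonid}
Let $X_1,\dots,X_n$ be free self-adjoint non-constant random variables with distributions $\mu_1,\dots,\mu_n$ and $\sum_i\rho(X_i)>1$. There exist $\theta_i\in\RR$ and $w_i>0$ such that, for all $i$,
\begin{align}\label{centeri}
\int\frac{x-\theta_i}{(x-\theta_i)^2+w_i}\,\mu_i(dx)=0,\qquad \int\frac{\mu_i(dx)}{(x-\theta_i)^2+w_i}=\frac{n-1}{w_1+\dots+w_n}.
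\end{align}
One can take $\theta_i=0$ whenever $\mu_i$ is symmetric. For any solution, define $S_n$, $V_n$, $Z_n$ as in \eqref{def} with $X_i-\theta_i$ in place of $X_i-\theta$, and set
\begin{align*}
\ell_i:=\int\frac{(x-\theta_i)^2}{(x-\theta_i)^2+w_i}\,\mu_i(dx).
\end{align*}
Then $\sum_i\ell_i=1$, the operator $V_n$ is invertible as an affiliated operator, and
\begin{align}\label{BE}
S_n^2\le4V_n^2,\qquad \frac1{32}\sum_{i=1}^n\ell_i^2\ \le\ \Delta(\widetilde\mu_{Z_n},\omega)\ \le\ 34\max_{1\le i\le n}\ell_i.
\end{align}
Moreover, $U_n=V_n^{-1/2}S_nV_n^{-1/2}$ satisfies $\|U_n\|_q\le\|Z_n\|_q\le 2$ for $1\le q\le\infty$.
\end{theorem}

Thus, for a triangular array centered in this way, $\widetilde\mu_{Z_n}\Rightarrow\omega$ holds if and only if the largest leverage tends to zero. In the setting of Theorem \ref{thm:student} we have $\ell_i=1/n$, so the rate is exactly of order $n^{-1}$. The support of $\kappa_n$ shows that the constant $4$ in \eqref{BE} is optimal. In the same setting we obtain a free counterpart of Efron's inequality for the sums considered in \cite{Neufeld}:
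\begin{align*}
\varphi(|U_n|^q)\le\int|x|^q\,\kappa_n(dx)\quad(1\le q<\infty),\qquad \|U_n\|\le2\sqrt{1-1/n}.
\end{align*}

Our last result concerns random matrices. Its first part does not require the underlying spectra to converge or even to be tight. Its second part allows outlying eigenvalues of any size.

\begin{theorem}\label{thm:matrix}
Fix $n\ge2$. For all large $N$, let $X^{(N)}$ be a deterministic Hermitian $N\times N$ matrix whose eigenvalues have multiplicities less than $(1-1/n)N$. Let $\theta_N$ be the Student location functional of its empirical spectral distribution $\mu^{(N)}$. Define $Z_{n,N}$ by \eqref{def} with $\theta=\theta_N$ and $X_i=O_iX^{(N)}O_i^*$, where $O_1,\dots,O_n$ are independent Haar unitary matrices. Then $Z_{n,N}$ exists almost surely, and the following hold as $N\to\infty$.
\begin{enumerate}[(i)]
\item $\Delta(\widetilde\mu_{Z_{n,N}},\kappa_n)\to0$ in probability.
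\item If $\mu^{(N)}$ converges weakly to a probability measure on $\RR$ with no atom of mass $\ge1-1/n$, then $\|Z_{n,N}\|\to2\sqrt{1-1/n}$ in probability.
\end{enumerate}
\end{theorem}

Let us indicate the mechanism. The centering equations say that certain vectors are orthogonal. We apply Bessel's inequality to them in each free factor and add up, which bounds a compression of $P$ from above. A dimension count then forces equality, and the equality case implies freeness. The projections used for the compression are those behind the norm inequalities of Haagerup \cite{Haagerup} and Voiculescu \cite{Voiculescu}. The way they are summed resembles Lehner's computation of norms of free operators \cite{Lehner}.

\subsection*{Organization}
Section \ref{sec:prelim} collects the tools from free probability. In Section \ref{sec:center} we solve the centering equations. Section \ref{sec:id} contains the central inequality and the proofs of Theorems \ref{thm:student} and \ref{thm:hat} and Corollary \ref{cor:anova}. Theorems \ref{thm:nonid} and \ref{thm:matrix} are proved in Sections \ref{sec:nonid} and \ref{sec:matrix}.

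\section{Preliminaries}\label{sec:prelim}

We first fix our conventions for unbounded operators. Afterwards, we recall the Hilbert space of a free product and two facts on free projections.

\subsection{Unbounded random variables}
Throughout, $\A$ is a von Neumann algebra with a faithful normal tracial state $\varphi$, and $\|T\|_q:=\varphi(|T|^q)^{1/q}$. Random variables are elements of the $*$-algebra $\Aff(\A)$ of affiliated operators; see \cite[Section 2.2]{Neufeld}. Injective elements of $\Aff(\A)$ are invertible in $\Aff(\A)$, and the same applies to $M_k(\Aff(\A))=\Aff(M_k(\A))$. Rows of random variables are free if their entries are affiliated with free von Neumann subalgebras. \emph{Free copies} of a row $X$ are its images under trace-preserving embeddings, with free ranges, of the von Neumann algebra generated by $X$.

On square matrices over $\A$ we use the non-normalized trace $\tau:=\Tr\circ\,\varphi$. For a rectangular matrix $T$ over $\Aff(\A)$, the range projection and the support projection have the same trace, denoted by $\rk T$. Hence the kernel projection of a $k\times l$ matrix has trace at least $l-k$.

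For $T\in\A$ and $0<t<1$, the generalized singular number is
\begin{align*}
\sv_t(T):=\inf\{x\ge0:\varphi(\mathbf 1_{(x,\infty)}(|T|))\le t\}.
\end{align*}
It is $1$-Lipschitz in the operator norm, monotone on positive operators, and positive exactly when $\rk T>t$. The function $t\mapsto\sv_t(T)$ on $(0,1)$ has the same distribution as $|T|$; see \cite{FK}.

\subsection{Reduced words}\label{sec:words}
Let $\A_1,\dots,\A_n$ be free von Neumann subalgebras. Passing to a subalgebra, we may assume that they generate $\A$. A \emph{reduced word} of type $(i_1,\dots,i_k)$, $k\ge1$, is a product $x_1\cdots x_k$ with $x_l\in\A_{i_l}$, $\varphi(x_l)=0$, and $i_l\ne i_{l+1}$. The space $\Hi:=L^2(\A,\varphi)$ is the orthogonal sum of $\CC1$ and the closed spans of the reduced words of each type. The algebra $\A$ acts on $\Hi$ by left multiplication. Right multiplications are bounded and commute with this action.

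Let $\Hi_i$ be the closed span of the reduced words whose type begins with $i$. Let $e_i$ be the projection onto $\Hi_i^\perp$, and let $e_0$ be the projection onto $\CC1$. A centered element of $\A_i$ maps $\Hi_i^\perp$ into $\Hi_i$. Therefore, for $x\in\A_i$ and distinct $i,j\ge1$,
\begin{align}\label{e}
e_ixe_i=\varphi(x)e_i,\qquad (1-e_i)(1-e_j)=0,\qquad \sum_{i=1}^ne_i=(n-1)+e_0.
\end{align}

In Section \ref{sec:matrix} we need a well-known variant of Haagerup's inequality; compare \cite{Haagerup,HL}. Every reduced word satisfies
\begin{align}\label{haagerup}
\|x_1\cdots x_k\|\le(2k+1)\max_j\Big(\|x_j\|\prod_{l\ne j}\|x_l\|_2\Big).
\end{align}
To see this, split each letter $x\in\A_i$ as $(1-e_i)xe_i+(1-e_i)x(1-e_i)+e_ix(1-e_i)$. The first and third terms have norm $\|x\|_2$. By \eqref{e}, in a non-zero product a term of the second or third kind can only be followed by one of the third kind. This leaves $2k+1$ products, each containing at most one term of the second kind.

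\subsection{Free projections}\label{sec:proj}
If two free projections have normalized traces with sum at most one, their ranges intersect trivially. If a projection $Q$ of normalized trace $1/n$ is free from a bounded self-adjoint $x$ with distribution $\nu$, then $nQxQ$ has distribution $\nu^{\boxplus n}$ in the compressed space. We refer to \cite{HP} and \cite[Lecture 14]{NS}.

\section{The centering equations}\label{sec:center}

We solve \eqref{center}, \eqref{centerp}, and \eqref{centeri} by minimizing a non-commutative version of the Student likelihood from \cite{KT}.

Let $X$ be a row of $p$ random variables. Put $R:=1+XX^*$ and $Y:=R^{-1/2}(1,X)$. Since $YY^*=1$, the row $Y$ has entries in $\A$. For a row $\theta\in\CC^p$ and a positive definite $W\in M_p(\CC)$, define
\begin{align*}
M:=\begin{pmatrix}1+\theta W^{-1}\theta^*&-\theta W^{-1}\\-W^{-1}\theta^*&W^{-1}\end{pmatrix},\qquad f(\theta,W):=\varphi\big(\log(YMY^*)\big).
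\end{align*}
The map $(\theta,W)\mapsto M$ is a homeomorphism onto the set of positive definite matrices whose inverse has upper left entry $1$. In particular, the extreme eigenvalues of $M$ satisfy $\lambda_-\le1\le\lambda_+$. We also have $\det M=1/\det W$. With $X_\theta:=X-\theta$,
\begin{align}\label{YMY}
YMY^*=R^{-1/2}\big(1+X_\theta W^{-1}X_\theta^*\big)R^{-1/2}.
\end{align}

\begin{lem}\label{lem:f}
The function $f$ is smooth. With $\Gamma$ as in \eqref{centerp}, its differential is
\begin{align}\label{df}
df=-2\Re\big(\varphi(X_\theta\Gamma)\,d\theta^*\big)+\Tr\big((\varphi(\Gamma)-W^{-1})\,dW\big).
\end{align}
If $0<\alpha<\rho(X)/p$, then $f+\alpha\log\det W$ has compact sublevel sets.
\end{lem}

\begin{proof}
The operator $YMY^*$ lies between $\lambda_-$ and $\lambda_+$. Hence $f$ is smooth, and $df=\varphi((YMY^*)^{-1}Y\,dM\,Y^*)$. Let $N_\theta:=1+X_\theta W^{-1}X_\theta^*$. We differentiate \eqref{YMY} and move the bounded factors $R^{-1/2}$ and $X_\theta^*R^{-1/2}$ around the trace. This gives
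\begin{align*}
df=-2\Re\big(\varphi(N_\theta^{-1}X_\theta W^{-1})\,d\theta^*\big)-\Tr\big(\varphi(W^{-1}X_\theta^*N_\theta^{-1}X_\theta W^{-1})\,dW\big).
\end{align*}
Now \eqref{df} follows from $N_\theta^{-1}X_\theta W^{-1}=X_\theta\Gamma$ and $W^{-1}X_\theta^*X_\theta\Gamma=W^{-1}-\Gamma$.

Choose $r$ with $p\alpha<r<\rho(X)$, and $0<\varepsilon<\min\{\alpha,1-r\}$. For each unit vector $u\in\CC^{p+1}$ we have $\rk(Yu)>r$. By compactness, $\sv_r(Yu)$ is bounded away from zero. If $u$ is a top eigenvector of $M$, then $YMY^*\ge\lambda_+(Yu)(Yu)^*$. Moreover, $YMY^*\ge R^{-1}$ by \eqref{YMY}, and $R^{-1}$ is injective. So there is $c\in(0,1)$, independent of $(\theta,W)$, such that
\begin{align*}
\sv_t(YMY^*)\ge\begin{cases}c\lambda_+,&0<t\le r,\\ c,&r<t\le1-\varepsilon,\\ \lambda_-,&1-\varepsilon<t<1.\end{cases}
\end{align*}
Integrating the logarithm and using $\det M\le\lambda_+^p\lambda_-$, we obtain
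\begin{align*}
f+\alpha\log\det W\ge(r-p\alpha)\log\lambda_++(\alpha-\varepsilon)\log(1/\lambda_-)+\log c.
\end{align*}
Thus $\lambda_+$ and $1/\lambda_-$ are bounded on every sublevel set.
\end{proof}

\begin{prop}\label{prop:center}
\begin{enumerate}[(i)]
\item If $\rho(X)>p/n$, then \eqref{centerp} has a solution.
\item Under the assumptions of Theorem \ref{thm:student}, the system \eqref{center} has exactly one solution.
\item Under the assumptions of Theorem \ref{thm:nonid}, the system \eqref{centeri} has a solution with $\theta_i=0$ for every symmetric $\mu_i$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) By Lemma \ref{lem:f}, the function $f+\frac1n\log\det W$ attains its minimum. Its critical points are the solutions of \eqref{centerp}.

(ii) For self-adjoint $X$, the imaginary part of the first equation in \eqref{centerp} forces $\theta\in\RR$. Then \eqref{centerp} becomes \eqref{center}, which proves existence. For uniqueness we use the standard convexity argument for the conformal barycenter of \cite{DE}. With $\zeta:=\theta+\ii\sqrt w$ and $\nu:=\mu+(1-2/n)\delta_\infty$, we have $f+\frac1n\log w=\int b_x(\zeta)\,\nu(dx)$, where
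\begin{align*}
b_x(\zeta):=\log\frac{|x-\zeta|^2}{(1+x^2)\Im\zeta},\qquad b_\infty(\zeta):=-\log\Im\zeta.
\end{align*}
The Busemann function $b_x$ is convex along each hyperbolic geodesic, and strictly convex unless $x$ is an endpoint of that geodesic. Every atom of $\nu$ carries less than half of the total mass, so $\nu$ is not concentrated on two points. Hence the integral is strictly convex along geodesics and has at most one critical point.

(iii) Let $f_i$ be the function $f$ belonging to $X_i$. For $\theta\in\RR$ and $g>0$, set
\begin{align*}
\psi_i(\theta,g):=\sup_{w>0}\big(f_i(\theta,w)+\log w-gw\big).
\end{align*}
The function $w\mapsto f_i(\theta,w)+\log w$ is strictly concave. Its derivative $\int((x-\theta)^2+w)^{-1}\mu_i(dx)$ is smaller than $1/w$, because $X_i$ is not constant. Let $w_i(\theta,g)$ be the point where this derivative equals $g$, and let $w_i(\theta,g):=0$ if there is no such point. Then $gw_i<1$. The function $\psi_i$ is finite and lower semicontinuous, and it is differentiable in $g$ with $\partial_g\psi_i=-w_i$. Near points with $w_i>0$ it is smooth by the implicit function theorem, and there $\partial_\theta\psi_i=(\partial_\theta f_i)(\theta,w_i)$.

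Consider $\Psi:=\sum_i\psi_i(\theta_i,g)+(n-1)\log g$, keeping $\theta_i=0$ fixed if $\mu_i$ is symmetric. Choose $\alpha_i\in(0,\rho(X_i))$ with $\sum_i\alpha_i=1$. Inserting $w=1/g$ in each supremum, we get
\begin{align*}
\Psi+n\ge\sum_{i=1}^n\big(f_i(\theta_i,1/g)+\alpha_i\log(1/g)\big).
\end{align*}
By Lemma \ref{lem:f}, each summand is bounded below and has compact sublevel sets. So $\Psi$ has a minimizer. At this point, $\partial_g\Psi=0$ reads $\sum_igw_i=n-1$. Since $gw_i<1$ for all $i$, no $w_i$ vanishes, and the second equation in \eqref{centeri} follows. The first one holds by symmetry if $\mu_i$ is symmetric, and by $\partial_{\theta_i}\Psi=0$ otherwise.
\end{proof}

\section{Identically distributed samples}\label{sec:id}

The goal of this section is to establish the exact laws. The main step is carried out in Section \ref{sec:key}, in a form that also covers the later applications.

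\subsection{A Bessel inequality and its equality case}\label{sec:key}
We work in the setting of Section \ref{sec:words}. Let $\gamma_i\in M_p(\A_i)$ be self-adjoint, let $s_i$ be a row of $p$ elements of $\A_i$, and let $W_1,\dots,W_n,G\in M_p(\CC)$ be positive definite. Assume that $\ell_i:=\varphi(s_is_i^*)>0$ and
\begin{align}\label{data}
\begin{gathered}
\gamma_iW_i\gamma_i+s_i^*s_i=1,\qquad \varphi(\gamma_i^2)=G,\qquad \varphi(s_i\gamma_i)=0\qquad(1\le i\le n),\\
W_1+\dots+W_n=(n-1)G^{-1}.
\end{gathered}
\end{align}
One should think of $s_i\gamma_i^{-1}$ as the $i$-th centered observation. We do not require $\gamma_i$ to be injective, which will matter in Section \ref{sec:matrix}.

Let $K\in M_{np}(\A)$ be the projection onto
\begin{align*}
\big\{(\eta_1,\dots,\eta_n)\in(\Hi^p)^n:\ \gamma_1\eta_1=\dots=\gamma_n\eta_n\big\}.
\end{align*}
Let $s:=\diag(s_1,\dots,s_n)$, an $n\times np$ matrix, and let $P\in M_n(\A)$ be the range projection of $sK$. Finally, put
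\begin{align*}
L:=\diag(\ell_1,\dots,\ell_n),\qquad \tP:=P-L,\qquad E:=\diag(e_1,\dots,e_n).
\end{align*}

\begin{prop}\label{prop:key}
Under the assumptions above, the following hold.
\begin{enumerate}[(i)]
\item $\tau(K)=\tau(P)=\sum_i\ell_i=p$.
\item $E\tP E=0$.
\item $\varphi(\tP A_1\tP\cdots A_k\tP)=0$ for all $k\ge0$ and all $A_1,\dots,A_k\in M_n(\CC)$ with zero diagonal.
\item $\|\one^*P\|\le1+\sqrt p$.
\end{enumerate}
\end{prop}

\begin{proof}
We proceed in four steps.

\emph{Step 1: the inequality.} Let $C_i$ be the $(p+1)\times p$ matrix over $\A_i$ obtained by placing $G^{-1/2}\gamma_i$ above $\ell_i^{-1/2}s_i$. By \eqref{data}, $\varphi(C_iC_i^*)$ is the identity matrix. Let $e_i$ act on each coordinate. Then \eqref{e} gives $(e_iC_i)(e_iC_i)^*=e_i$, so $e_iC_i$ is a contraction.

Take $\eta$ in the range of $K$, and let $\xi\in\Hi^p$ be the common value of the $\gamma_i\eta_i$. We obtain
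\begin{align}\label{bessel1}
\|G^{-1/2}e_i\xi\|^2+\ell_i^{-1}\|e_is_i\eta_i\|^2\le\|\eta_i\|^2=\|W_i^{1/2}\xi\|^2+\|s_i\eta_i\|^2.
\end{align}
By \eqref{e} and \eqref{data},
\begin{align*}
\sum_i\|G^{-1/2}e_i\xi\|^2&=(n-1)\|G^{-1/2}\xi\|^2+\|G^{-1/2}e_0\xi\|^2,\\
\sum_i\|W_i^{1/2}\xi\|^2&=(n-1)\|G^{-1/2}\xi\|^2.
\end{align*}
Summing \eqref{bessel1} over $i$ therefore yields
\begin{align}\label{bessel}
\|G^{-1/2}e_0\xi\|^2+\sum_{i=1}^n\ell_i^{-1}\|e_is_i\eta_i\|^2\le\sum_{i=1}^n\|s_i\eta_i\|^2.
\end{align}
In particular, $\|L^{-1/2}EP\|\le1$. Multiplying this operator by its adjoint, we find
\begin{align}\label{EPE}
EPE\le LE.
\end{align}

\emph{Step 2: the dimension count.} Suppose that $\eta$ lies in the range of $K$ and that $s\eta=0$. Then $\eta y$ has the same two properties for each $y\in\A$. By \eqref{bessel}, $e_0(\xi y)=0$ for all $y$, which means $\xi=0$. The equality in \eqref{bessel1} now gives $\eta=0$. Thus $sK$ has support projection $K$, and $\tau(P)=\tau(K)$.

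Since $K$ is the kernel projection of an $(n-1)p\times np$ matrix, $\tau(K)\ge p$. On the other hand, let $\Omega_j\in\Hi^n$ have $1$ in the $j$-th coordinate and zero elsewhere. Then $E\Omega_j=\Omega_j$, so \eqref{EPE} gives $\varphi(P_{jj})\le\ell_j$. Taking traces in \eqref{data}, we get $\ell_j=p-\Tr(W_jG)$ and hence $\sum_j\ell_j=p$. Altogether,
\begin{align*}
p\le\tau(K)=\tau(P)=\sum_j\varphi(P_{jj})\le\sum_j\ell_j=p.
\end{align*}
This proves (i), and it shows that $\varphi(P_{jj})=\ell_j$ for all $j$.

\emph{Step 3: the equality case.} The quadratic form of the positive operator $LE-EPE$ vanishes at $\Omega_j$, so this operator annihilates $\Omega_j$. In other words, $\tP_{ij}$, viewed as a vector in $\Hi$, belongs to $\Hi_i$. Likewise, its adjoint $\tP_{ji}$ belongs to $\Hi_j$. Taking adjoints reverses the type of a word. Hence $\tP_{ij}$ lies in the closed span of the reduced words whose type begins with $i$ and ends with $j$.

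Now let $y$ be $1$ or a reduced word whose type does not begin with $j$. Concatenation and the continuity of right multiplication by $y$ give $\tP_{ij}y\in\Hi_i$. Such $y$ span a dense subspace of $\Hi_j^\perp$. Therefore $e_i\tP_{ij}e_j=0$, which is (ii).

\emph{Step 4: consequences.} By (ii), $\tP$ maps the range of $E$ into the range of $1-E$. A scalar matrix with zero diagonal maps the range of $1-E$ back into the range of $E$, since $\Hi_j\subset\Hi_i^\perp$ for $j\ne i$. Thus $\tP A_1\tP\cdots A_k\tP\,\Omega_j$ lies in the range of $1-E$ and is orthogonal to every $\Omega_i$. This proves (iii).

For $\zeta$ in the range of $P$, we use the orthogonality of the spaces $\Hi_i$ and the Cauchy--Schwarz inequality to get
\begin{align*}
\Big\|\sum_i\zeta_i\Big\|\le\Big\|\sum_i(1-e_i)\zeta_i\Big\|+\sum_i\|e_i\zeta_i\|\le\|\zeta\|+\sqrt p\,\|L^{-1/2}E\zeta\|\le(1+\sqrt p)\|\zeta\|.
\end{align*}
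This proves (iv).
\end{proof}

The next lemma identifies $P$ when the data come from a sample.

\begin{lem}\label{lem:sample}
Let $\bX$ be an $n\times p$ matrix whose $i$-th row $X_i-\theta_i$ is affiliated with $\A_i$. Suppose that
\begin{align}\label{gs}
\gamma_i:=\big(W_i+(X_i-\theta_i)^*(X_i-\theta_i)\big)^{-1/2},\qquad s_i:=(X_i-\theta_i)\gamma_i
\end{align}
satisfy the assumptions of Proposition \ref{prop:key}. Then $V_n^2=\bX^*\bX$ is invertible as an affiliated operator, and $P=\bX V_n^{-2}\bX^*$.
\end{lem}

\begin{proof}
The column $C$ with blocks $\gamma_i^{-1}$ is injective and satisfies $KC=C$. Since $\tau(K)=p$, its range projection is $K$. Hence $\bX=sC$ has range projection $P$ and rank $p$. It is therefore injective, and $\bX V_n^{-1}$ is an isometry with range projection $P$.
\end{proof}

Note that \eqref{gs} always satisfies the first identity in \eqref{data}.

\subsection{Proofs of Theorems \ref{thm:student} and \ref{thm:hat} and Corollary \ref{cor:anova}}

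\begin{proof}[Proof of Theorem \ref{thm:hat}]
A solution $(\theta,W)$ exists by Proposition \ref{prop:center}. This is the only place where we use the condition on $\rho(X)$. Set $\theta_i:=\theta$, $W_i:=W$, and $G:=(1-1/n)W^{-1}$. Then \eqref{gs} satisfies \eqref{data} with $\ell_i=p/n$. By Lemma \ref{lem:sample}, the projection $P$ of the theorem exists and is the one in Proposition \ref{prop:key}.

With respect to $\tau/n$, the centered elements of the algebra generated by $P$ are the multiples of $\tP=P-p/n$. The centered elements of a balanced algebra have zero diagonal. Thus an alternating product of centered elements in which $\tP$ occurs has the form $B\tP A_1\tP\cdots A_k\tP B'$, where $B,B'$ are scalar matrices and the $A_l$ have zero diagonal. Its trace vanishes by Proposition \ref{prop:key}(iii). This proves freeness.

Now let $p=1$, and suppose that $\mathcal B$ is not balanced. Then $\mathcal B$ contains a self-adjoint matrix $B=D+A$, where $A$ has zero diagonal, $D=\diag(d_i)\ne0$, and $\sum_id_i=0$. Put $a:=\|\tP_{11}\|_2^2$ and $b:=\|\tP_{12}\|_2^2$. We have $\varphi(\tP A\tP)=0$, and the sample is exchangeable. Hence
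\begin{align*}
\tau(\tP B\tP B)=\sum_{i,j}d_id_j\|\tP_{ij}\|_2^2=(a-b)\sum_id_i^2.
\end{align*}
Also $a+(n-1)b=\varphi((\tP^2)_{11})=1/n-1/n^2$, so this mixed moment determines $a$. If $X$ is a Haar unitary, then $\theta=0$, $W=n-1$ solve \eqref{centerp}, and $a=0$. If $X$ is self-adjoint and symmetric with a single atom, of mass $1/4$ at zero, then $\theta=0$. In that case $P_{11}=X_1V_n^{-2}X_1$ has a kernel, so $a>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:anova}]
(i) The projection $Q:=\one\one^*/n$ generates a balanced algebra and is therefore free from $P$. Since $nQPQ=(\one^*P\one)Q$ and $\one^*P\one=S_nV_n^{-2}S_n^*$, the claim follows from Section \ref{sec:proj}.

(ii) The span of $1,Q_1,Q_2$ is a balanced algebra. Let $c:=\bX V_n^{-1}$ and $H_j':=c^*Q_jc$. Since $Q_j\one=0$, we have $H_j=\bX^*Q_j\bX=V_nH_j'V_n$. Moreover,
\begin{align*}
\tau(H'_{j_1}\cdots H'_{j_k})=\tau(PQ_{j_1}\cdots PQ_{j_k}).
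\end{align*}
By Theorem \ref{thm:hat}, the joint distribution of $(H_1',H_2')$ depends only on $n,p,k_1,k_2$. As $k_2\ge p$, the ranges of $P$ and $1-Q_2$ intersect trivially. So $H_2'$ and $H_2$ are injective. The operator $u:=(H_2')^{1/2}V_nH_2^{-1/2}$ is unitary, and
\begin{align*}
H_2^{-1/2}H_1H_2^{-1/2}=u^*(H_2')^{-1/2}H_1'(H_2')^{-1/2}u.
\end{align*}
Thus the distribution in question does not depend on $X$.

To identify it, let $X$ be a row of $*$-free standard circular elements. A circular element has no eigenvalues, since its Brown measure has no atoms \cite{HL}. Hence $\rho(X)=1$. This sample is the limit in $*$-distribution of complex Gaussian $nN\times pN$ matrices. For those, $H_1$ and $H_2$ are independent Wishart matrices of size $pN$ with $k_1N$ and $k_2N$ degrees of freedom. In the limit they become freely independent free Poisson elements with rates $k_j/p$ and a common jump size \cite{HP}, which cancels in the quotient.
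\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:student}]
Existence and uniqueness of $(\theta,w)$ were shown in Proposition \ref{prop:center}. By the two preceding proofs, whenever \eqref{center} holds, $V_n$ is invertible and the distribution of $Z_nZ_n^*=S_nV_n^{-2}S_n$ depends only on $n$. The same is then true for $\widetilde\mu_{Z_n}$. For $\mu=\frac12(\delta_{-1}+\delta_1)$, the equations hold with $\theta=0$ and $w=n-1$. In this case $Z_n=S_n/\sqrt n$, which has distribution $\kappa_n$ by Kesten's computation \cite{Kesten}. Hence $\widetilde\mu_{Z_n}=\kappa_n$ in general.

Next, observe that
\begin{align*}
(n-1)D_n^2=V_n^2-S_n^2/n=V_n(1-Z_n^*Z_n/n)V_n.
\end{align*}
Since $\kappa_n$ has no atoms, this operator is injective. It follows that
\begin{align*}
T_nT_n^*=\frac{n-1}{n}Z_n(1-Z_n^*Z_n/n)^{-1}Z_n^*=(n-1)Z_nZ_n^*(n-Z_nZ_n^*)^{-1}.
\end{align*}
Thus $\widetilde\mu_{T_n}$ is the image of $\kappa_n$ under $x\mapsto y=x\sqrt{(n-1)/(n-x^2)}$. Substituting $x=y\sqrt{n/(n-1+y^2)}$, we find that this image has the density
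\begin{align*}
\frac{\sqrt{(4(n-1)^2-(n-2)^2y^2)_+}}{2\pi(n-1+y^2)},
\end{align*}
which is the density of $t_{n-1}$.
\end{proof}

\section{Non-identically distributed samples: Proof of Theorem \ref{thm:nonid}}\label{sec:nonid}

Proposition \ref{prop:center} provides a solution of \eqref{centeri}; fix any solution. With $p=1$, $W_i:=w_i$, and $G:=(n-1)/\sum_jw_j$, the elements \eqref{gs} satisfy \eqref{data}. The numbers $\ell_i$ of Section \ref{sec:key} are those of the theorem. By Proposition \ref{prop:key} and Lemma \ref{lem:sample}, they add up to one and $V_n$ is invertible.

Write $Z:=Z_n$ and $\widetilde\mu:=\widetilde\mu_Z$. Let $c$ be the column with entries $c_i:=(X_i-\theta_i)V_n^{-1}$. Then
\begin{align*}
c^*c=1,\qquad cc^*=P,\qquad Z=\one^*c.
\end{align*}
We first treat the norm inequalities and the lower bound in \eqref{BE}, and then the upper bound.

\subsection{Norm inequalities and the lower bound}
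Proposition \ref{prop:key}(iv) gives $\|Z\|\le2$. Hence $S_n^2=V_nZ^*ZV_n\le4V_n^2$.

For $U_n$ we use an integral formula familiar from the theory of operator means \cite{HK}:
\begin{align}\label{mean}
U_n=\int_{\RR}V_n^{\ii t}\,\frac{Z+Z^*}{2}\,V_n^{-\ii t}\,\frac{dt}{\cosh(\pi t)}.
\end{align}
Suppose first that $V_n$ and $V_n^{-1}$ are bounded. We have $Z+Z^*=V_n^{1/2}U_nV_n^{-1/2}+V_n^{-1/2}U_nV_n^{1/2}$. So \eqref{mean} follows from $\int e^{\ii ty}\,dt/\cosh(\pi t)=1/\cosh(y/2)$ and the joint functional calculus of left and right multiplication by $V_n$ on $\Hi$. In general, this argument proves \eqref{mean} after compression by $q_k:=\mathbf 1_{[1/k,k]}(V_n)$. The difference of the two sides then has rank at most $2\varphi(1-q_k)$, which tends to zero. Thus \eqref{mean} holds. Since $dt/\cosh(\pi t)$ is a probability measure, we obtain $\|U_n\|_q\le\|Z\|_q$ for $1\le q\le\infty$.

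Next, we have $ZZ^*=1+\one^*\tP\one$, and $\one\one^*-1$ has zero diagonal. Proposition \ref{prop:key}(iii) gives $\varphi(ZZ^*)=1$ and
\begin{align*}
\varphi\big((ZZ^*-1)^2\big)=\one^*\varphi(\tP^2)\one=\one^*(L-L^2)\one=1-\sum_i\ell_i^2.
\end{align*}
So the fourth moment of $\widetilde\mu$ is $2-\sum_i\ell_i^2$, whereas that of $\omega$ is $2$. Both measures are supported in $[-2,2]$. Integration by parts yields
\begin{align*}
\sum_i\ell_i^2\le\Delta(\widetilde\mu,\omega)\int_{-2}^2|4x^3|\,dx=32\,\Delta(\widetilde\mu,\omega).
\end{align*}

\subsection{The upper bound}
Let $\lambda:=\max_i\ell_i$. We may assume $\lambda<1/4$, since the claim is trivial otherwise. The idea is that Proposition \ref{prop:key} determines a slightly perturbed resolvent exactly.

For $|m|<1$, define the analytic functions
\begin{align*}
a_i:=\frac{2}{1+\sqrt{1+4m^2\ell_i}},\qquad \sigma:=\sum_i\ell_ia_i,\qquad \Sigma:=\sum_ia_ic_i^*c_i,\qquad \varepsilon(m):=m(\sigma-1).
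\end{align*}
They satisfy
\begin{align}\label{a}
a_i=1-m^2\ell_ia_i^2.
\end{align}
Since $|a_i|\le2$, we have $|a_i-1|\le4\lambda$ and $|\varepsilon(m)|\le4\lambda$.

From now on, let $m=G_\omega(z)$ be the Cauchy transform of $\omega$ at a point $z$ of the upper half-plane. Then $|m|<1$ and $z=m+1/m$. In $M_2(\A)$, equipped with the state $\phi:=\tau/2$, consider
\begin{align*}
\mathcal Z:=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix},\qquad \Er:=m\begin{pmatrix}\sigma-1&0\\0&\Sigma-1\end{pmatrix},\qquad R_r:=(z+r\Er-\mathcal Z)^{-1}
\end{align*}
for $0\le r\le1$. The distribution of $\mathcal Z$ is $\widetilde\mu$. As $\Sigma-1=c^*\diag(a_i-1)c$, we have $\|\Er\|\le4\lambda$. Thus $R_r$ exists and is analytic for $\Im z>4\lambda$, with $\|R_r\|\le(\Im z-4\lambda)^{-1}$.

\begin{lem}\label{lem:res}
For $\Im z>4\lambda$, the diagonal blocks $R^{(1)},R^{(2)}$ of $R_1$ satisfy
\begin{align*}
\varphi(R^{(1)})=m,\qquad \varphi(c_i^*c_iR^{(2)})=m\ell_i\quad(1\le i\le n).
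\end{align*}
\end{lem}

\begin{proof}
By analyticity, we may assume that $\Im z$ is large, so that $t:=m^2$ is small. Let $a$ be the column with entries $a_i$, let $D:=\diag(a_i)$, and define the symmetric matrices
\begin{align*}
A:=t(aa^{\mathsf T}-D^2),\qquad B:=-tD+\frac{t}{1+t\sigma}\one\one^*.
\end{align*}
The matrix $A$ has zero diagonal. By \eqref{a}, we have $1+AL=D+taa^{\mathsf T}L$ and
\begin{align*}
(1+AL)B=-tD^2+ta(\one^*-ta^{\mathsf T}LD)=A.
\end{align*}
Consequently, $1-A\tP=(1+AL)(1-BP)$. Transposition also gives $B(1+LA)=A$.

Expanding in a geometric series and applying Proposition \ref{prop:key}(iii), we find $\varphi(\tP(1-A\tP)^{-1})=0$. Hence $\varphi((P-L)(1-BP)^{-1})=0$. For the matrix
\begin{align*}
F:=\varphi\big(P(1-BP)^{-1}\big)=\varphi\big(c(1-c^*Bc)^{-1}c^*\big),
\end{align*}
this says $F=L+LBF$. The unique solution is $F=L+LAL$.

The diagonal entries of $z+\Er$ are $z_1:=(1+t\sigma)/m$ and $z_2:=(1+t\Sigma)/m$. By the Schur complement formula,
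\begin{align*}
R^{(2)}=(z_2-Z^*Z/z_1)^{-1}=m(1-c^*Bc)^{-1},\qquad R^{(1)}=z_1^{-1}+z_1^{-2}ZR^{(2)}Z^*.
\end{align*}
Therefore $\varphi(c_i^*c_iR^{(2)})=mF_{ii}=m\ell_i$. Using \eqref{a} once more, we get
\begin{align*}
\varphi(ZR^{(2)}Z^*)=m\,\one^*F\one=m\Big(1+t\sigma^2-t\sum_i\ell_i^2a_i^2\Big)=m\sigma(1+t\sigma)=t\sigma z_1.
\end{align*}
It follows that $\varphi(R^{(1)})=(1+t\sigma)/z_1=m$.
\end{proof}

Let a prime denote the derivative with respect to $z$. Lemma \ref{lem:res} and $\sum_ic_i^*c_i=1$ imply
\begin{align}\label{traces}
\phi(R_1)=m,\qquad \phi(\Er R_1)=m\,\varepsilon(m),\qquad \phi(\Er'R_1)=m\,(\varepsilon(m))'.
\end{align}
Put $I(z):=\int_0^1\phi(\Er R_r)\,dr$. Since $\phi$ is tracial, $\partial_z\phi(\Er R_r)=\partial_r\phi((1+r\Er')R_r)$. Integrating over $r$, we obtain
\begin{align*}
I'(z)=m+m\,(\varepsilon(m))'-G_{\widetilde\mu}(z),
\end{align*}
where $G_{\widetilde\mu}(z)=\phi(R_0)$ is the Cauchy transform of $\widetilde\mu$. Hence
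\begin{align}\label{logpot}
\Lambda(z):=\int\log(z-y)\,(\widetilde\mu-\omega)(dy)=m\,\varepsilon(m)-\int_0^m\varepsilon(u)\,du-I(z).
\end{align}
Indeed, both sides have the same derivative and vanish as $z\to\ii\infty$.

Now let $\Im z=v:=8\lambda$. The imaginary part of $z+\Er-\mathcal Z$ is at least $4\lambda$. So $4\lambda R_1^*R_1\le-\Im R_1$, and \eqref{traces} gives $\|R_1\|_2^2\le1/(4\lambda)$. From $R_r-R_1=(1-r)R_r\Er R_1$ and $\|R_r\Er\|\le1$, we deduce $\|R_r\|_2\le2\|R_1\|_2$ and
\begin{align*}
|\phi(\Er R_r)|\le|\phi(\Er R_1)|+\|\Er\|^2\|R_r\|_2\|R_1\|_2\le4\lambda+8\lambda.
\end{align*}
By \eqref{logpot}, it follows that $|\Lambda(x+\ii v)|\le20\lambda$ for all $x\in\RR$.

We conclude with Bai's smoothing argument \cite{Bai}. Let $d(y):=(\widetilde\mu-\omega)((-\infty,y])$ and $\Delta:=\sup|d|$. Integration by parts gives
\begin{align}\label{poisson}
\Big|\frac1\pi\int\frac{v\,d(y)}{(x-y)^2+v^2}\,dy\Big|=\frac{|\Im\Lambda(x+\ii v)|}{\pi}\le\frac{20\lambda}{\pi}.
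\end{align}
Fix $x_0\in\RR$. The density of $\omega$ is at most $1/\pi$, so $d\ge d(x_0)-4v/\pi$ on $[x_0,x_0+4v]$. For $x=x_0+2v$, the kernel in \eqref{poisson} gives this interval the mass $\beta:=\frac2\pi\arctan2=0.7048\ldots$ Therefore
\begin{align*}
\beta\big(d(x_0)-4v/\pi\big)-(1-\beta)\Delta\le20\lambda/\pi.
\end{align*}
Using $[x_0-4v,x_0]$ instead, we get the same bound with $-d(x_0)$ in place of $d(x_0)$. Taking the supremum over $x_0$, we arrive at
\begin{align*}
\Delta\le\frac{20+32\beta}{\pi(2\beta-1)}\,\lambda\le34\lambda.
\end{align*}
This completes the proof of Theorem \ref{thm:nonid}. \qed

\begin{rem}
The one-sided normalization is essential for Theorem \ref{thm:student}. By \eqref{mean},
\begin{align*}
\|U_n\|_2^2\le\tfrac14\|Z+Z^*\|_2^2=1-\tfrac14\|Z-Z^*\|_2^2.
\end{align*}
If $V_n$ is a scalar, as for symmetric Bernoulli variables, then $\|U_n\|_2=1$. For a semicircular sample, $S_n$ and $V_n$ do not commute, so $\|U_n\|_2<1$. Hence the distribution of $U_n$ does depend on $\mu$, and \eqref{BE} is not a statement about its rate of convergence.
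\end{rem}

\section{Unitarily invariant random matrices: Proof of Theorem \ref{thm:matrix}}\label{sec:matrix}

We begin with the notation common to both parts of the theorem. The kernels of the matrices $X_i-\theta_N$ are independent uniformly distributed subspaces of codimension greater than $N/n$. Almost surely they intersect trivially, and then $Z_{n,N}$ exists.

Let $(\theta_N,w_N)$ solve \eqref{center} for $\mu^{(N)}$, and put
\begin{align*}
s^{(N)}:=\frac{X^{(N)}-\theta_N}{\sqrt{(X^{(N)}-\theta_N)^2+w_N}},\qquad \gamma^{(N)}:=\sqrt{1-(s^{(N)})^2}.
\end{align*}
These are contractions. With the normalized trace $\tr$, they satisfy
\begin{align}\label{trN}
\tr\big((\gamma^{(N)})^2\big)=1-1/n,\qquad \tr\big(s^{(N)}\gamma^{(N)}\big)=0.
\end{align}
Denote their conjugates by $O_i$ by $s_i^{(N)}$ and $\gamma_i^{(N)}$. Define projections $K_N,P_N\in M_n(M_N(\CC))$ from these matrices as in Section \ref{sec:key}. Since $\gamma^{(N)}$ is invertible, $P_N$ is the range projection of the column $(X_i-\theta_N)_i$. Almost surely, both projections have rank $N$, and $Z_{n,N}Z_{n,N}^*=\one^*P_N\one$.

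\begin{proof}[Proof of Theorem \ref{thm:matrix}(i)]
By compactness, it suffices to prove almost sure convergence along any subsequence on which the spectral distribution of $s^{(N)}$ converges. Along such a subsequence, $s_1^{(N)},\dots,s_n^{(N)}$ are almost surely asymptotically free \cite[Section 4.3]{HP}. Fix such an outcome and a free ultrafilter on the subsequence.

In the tracial ultraproduct of the matrix algebras, our sequences define elements $s_i,\gamma_i$ that generate free subalgebras. By \eqref{trN}, they satisfy \eqref{data} with $p=1$, $W_i=1$, $G=1-1/n$, and $\ell_i=1/n$. The $\gamma_i$ may have kernels, which Proposition \ref{prop:key} permits. Let $K$ and $P$ be the projections of that proposition. Let $K'$ and $P'$ be those represented by the sequences $(K_N)$ and $(P_N)$. All four projections have $\tau$-trace one.

The linear equations defining $K_N$ pass to the ultraproduct. So $K'\le K$, and hence $K'=K$. Similarly, $P'sK'=sK'$ gives $P'\ge P$, and hence $P'=P$. By Proposition \ref{prop:key}(iii), $P$ is free from $Q=\one\one^*/n$. As in Section \ref{sec:id}, the $k$-th moment of $\one^*P\one$ is therefore the $2k$-th moment of $\kappa_n$.

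This holds for every free ultrafilter, so the moments of $\widetilde\mu_{Z_{n,N}}$ converge to those of $\kappa_n$. Since $\kappa_n$ has compact support and no atoms, the Kolmogorov distance tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matrix}(ii)]
The lower bound on the norm follows from (i). We prove the upper bound in three steps.

\emph{Step 1: non-degeneracy.} We claim that there is $\delta>0$ with
\begin{align}\label{nondeg}
\tr\big((s^{(N)}\gamma^{(N)})^2\big)\ge\delta\qquad\text{for all large }N.
\end{align}
Otherwise, by \eqref{trN}, the spectral distribution of $(s^{(N)})^2$ tends to $(1-\frac1n)\delta_0+\frac1n\delta_1$ along a subsequence. Then a fraction $1-1/n-o(1)$ of the eigenvalues of $X^{(N)}$ lies within distance $o(\sqrt{w_N})$ of $\theta_N$. A fraction $1/n-o(1)$ lies at distance at least $\sqrt{w_N}$ from $\theta_N$. By tightness, both groups meet a fixed compact set, so $w_N$ and $\theta_N$ are bounded. The limit of $\mu^{(N)}$ then has an atom of mass at least $1-1/n$, contrary to our assumption.

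\emph{Step 2: a spectral gap in the free model.} For fixed $N$, the \emph{free model} is obtained by replacing $O_1,\dots,O_n$ with $*$-free Haar unitaries that are free from $M_N(\CC)$. In this model the $X_i$ are free with distribution $\mu^{(N)}$, so Theorem \ref{thm:student} applies.

In both the matrix model and the free model, write $s:=\diag(s_i^{(N)})$ and $\gamma:=\diag(\gamma_i^{(N)})$, and let $P$ be the range projection of $(X_i-\theta_N)_i$. Since $\one^*\gamma^{-2}\one-n=V_n^2/w_N$, the Woodbury identity gives
\begin{align*}
(Q-\gamma^2)^{-1}=-\gamma^{-2}+w_N\gamma^{-2}\one V_n^{-2}\one^*\gamma^{-2}.
\end{align*}
Therefore
\begin{align}\label{Pformula}
P=s^2+s\gamma(Q-\gamma^2)^{-1}\gamma s.
\end{align}

Put $g:=1-1/n$, $A:=\one\one^*-1$, and $h:=\gamma^2/g-1$. Then $gA^{-1}=Q-g$, so $Q-\gamma^2=gA^{-1}(1-Ah)$. In the free model, $A$ and $h$ are centered with respect to $\tau/n$. They are also free: the centered elements of the algebra generated by $A$ are its multiples, and an alternating product of $A$ and centered polynomials in $h$ has entries that are sums of reduced words. With respect to $\tau/n$, we obtain from \eqref{trN} and \eqref{nondeg} that
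\begin{align*}
\|A\|_2^2\,\|h\|_2^2\le(n-1)\Big(\frac{g-\delta}{g^2}-1\Big)\le1-\delta.
\end{align*}
As $\|A\|=n-1$ and $\|h\|\le1$, inequality \eqref{haagerup} yields
\begin{align*}
\|(Ah)^k\|\le(4k+1)(n-1)(1-\delta)^{(k-1)/2},\qquad k\ge1.
\end{align*}
Summing the geometric series, we find $\delta_1>0$, independent of $N$, such that $(Q-\gamma^2)^2\ge4\delta_1^2$ in the free model.

\emph{Step 3: transfer to matrices.} We use the following case of Parraud's theorem \cite[Theorem 1.1]{Parraud}. Let $H_N$ be a fixed self-adjoint polynomial in the $O_i\otimes 1_n$, their adjoints, and uniformly bounded deterministic matrices in $M_N(\CC)\otimes M_n(\CC)$. Let $H_N^{\mathrm{free}}$ be its counterpart in the free model. Then, for every function $F$ that is bounded together with its first six derivatives,
\begin{align*}
\big|\mathbb E\tr F(H_N)-\tfrac1n\tau\big(F(H_N^{\mathrm{free}})\big)\big|\le C\,\|F\|_{C^6}\frac{\log^2N}{N^2},
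\end{align*}
where $C$ does not depend on $N$ or $F$. Fix $\varepsilon>0$. Take a non-negative smooth step function $F$ that vanishes up to the top of the spectrum of $H_N^{\mathrm{free}}$ and equals one from $\varepsilon$ above it. The expected number of eigenvalues of $H_N$ in the latter region is $O(N^{-1}\log^2N)$. So, with probability tending to one, the top of the spectrum of $H_N$ exceeds that of $H_N^{\mathrm{free}}$ by at most $\varepsilon$.

This applies to every self-adjoint polynomial in $s$, $\gamma$, and $Q$. Applied to $-(Q-\gamma^2)^2$, it shows that, with probability tending to one, the spectrum of $Q-\gamma^2$ lies in $\{x:\delta_1\le|x|\le1\}$ in both models. Choose a real polynomial $\pi$ that approximates $1/x$ within $\varepsilon$ on this set. By \eqref{Pformula}, the polynomial
\begin{align*}
Q\big(s^2+s\gamma\,\pi(Q-\gamma^2)\,\gamma s\big)Q
\end{align*}
is then within $\varepsilon$ of $QPQ$ in both models. In the free model, $n\|QPQ\|=4(1-1/n)$ by Theorem \ref{thm:student}. Comparing the two models once more, we conclude that
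\begin{align*}
\|Z_{n,N}\|^2=n\|QP_NQ\|\le4(1-1/n)+3n\varepsilon
\end{align*}
with probability tending to one. Since $\varepsilon$ was arbitrary, the proof is complete.
\end{proof}

\end{document}
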